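# The Exact Moderate Deviation Exponent for the Components of Random Orthonormal Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choose $k\le N$ orthonormal vectors in $\mathbb R^N$ uniformly at random and multiply them by $\sqrt N$. Let $D$ be the Kolmogorov–Smirnov distance between the empirical CDF of their $Nk$ components and the standard Gaussian CDF. We prove matching lower and upper bounds
$$\Pr(D>\epsilon)=\exp\big[-(\kappa(\epsilon\sqrt k)+o(1))\,Nk\epsilon^2\big]$$
as $\epsilon\to0$ and $Nk\epsilon^2\to\infty$, uniformly in $k$. The explicit function $\kappa$ increases from the Dvoretzky–Kiefer–Wolfowitz exponent $2$ to the Lilliefors exponent $2\pi/(\pi-2)\approx5.50$. For the entries of a Haar orthogonal matrix, the crossover occurs at $\epsilon\asymp N^{-1/2}$. We also prove $\Pr(D>\epsilon)\le C_\delta e^{-(2-\delta)Nk\epsilon^2}$ for every $\delta>0$ and all $N,k,\epsilon$, with a non-explicit $C_\delta$. The number $2$ cannot be increased, however $k$ is chosen as a function of $N$.

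## 1 Introduction

The components of a uniform point on the sphere of radius $\sqrt N$ in $\mathbb R^N$ resemble a Gaussian sample. Samani [19] made this quantitative with an explicit exponential bound on the Kolmogorov–Smirnov (KS) distance between their empirical CDF and the Gaussian CDF $\Phi$. After optimizing its free parameter, that bound decays like $e^{-cN\epsilon^2}$ at small deviations $\epsilon$, with $c=2(1+(\pi e)^{-1/2})^{-2}\approx1.11$. The signs of the components are independent, so $c$ cannot exceed the exponent $2$ of the Dvoretzky–Kiefer–Wolfowitz–Massart inequality [16]. Pooling several independent points on the sphere meets the same obstruction. We ask how far the exponent per component can be improved by pooling mutually *orthogonal* points.

For one point, Diaconis and Freedman [8] bounded the distance of the marginals from Gaussian, and Ben Arous, Dembo, and Guionnet [4] proved a large deviation principle for the empirical distribution. Kim and Ramanan [15] treated a fixed number of orthonormal vectors. When that number grows, approximation by independent Gaussians has known limits. Jiang's entrywise coupling [10] covers $o(N/\log N)$ columns of a Haar matrix, and approximation in total variation covers blocks with $o(N)$ entries [11]. The Brascamp–Lieb inequalities of [3, 5] apply to any number of columns and give tail bounds of the right order, but they lose a constant factor in the exponent. We know of no earlier determination of the exponent for a growing number of vectors.

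Theorem 2.1 determines it for every $1\le k\le N$ throughout the range $(Nk)^{-1/2}\ll\epsilon\ll1$. Its lower bound shows that orthogonality gains nothing over the exponent $2$ when $\epsilon\ll k^{-1/2}$, and never gains more than a factor $\pi/(\pi-2)$ in this range. Its upper bound shows that this whole factor is gained when $\epsilon\gg k^{-1/2}$. The resulting exponent $2\pi/(\pi-2)$ belongs to the Lilliefors normality test, in which the mean and variance are fitted to the data [2, 13, 20]. Here it appears although nothing is fitted.

Section 2 contains the statements. Section 3 explains the method and records the published results we use. The lemmas are in Section 4, the main proofs are in Section 5, and the Appendix verifies a one-dimensional Gaussian inequality.

## 2 Main Results

Let $U$ be uniformly distributed on the $N\times k$ matrices with $U^TU=I_k$. Put $W=\sqrt N\,U$ and $n=Nk$, and define
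$$\widehat F(x)=\frac1n\sum_{i,j}\mathbb 1_{\{W_{ij}\le x\}},\qquad D=\sup_{x\in\mathbb R}|\widehat F(x)-\Phi(x)|.$$
The setting of [19] is $k=1$. For $0\le s<\infty$ let
$$K_s(y)=\int_0^y\frac{2u\,du}{1+\sqrt{1+4s^2u^2}},$$
and let $K_\infty=0$. For $s\in[0,\infty]$ define
$$\kappa(s)=\max_{t\ge0}\left\{t-K_s\Big(\frac t{\sqrt{2\pi}}\Big)-\frac{\pi-2}{8\pi}\,t^2\right\}.\tag{2.1}$$
The function $K_s(y)$ is jointly continuous on $[0,\infty]\times\mathbb R$, and it is strictly decreasing in $s$ when $y\neq0$. Hence $\kappa$ is continuous and strictly increasing, with
$$\kappa(0)=2,\qquad\kappa(\infty)=\frac{2\pi}{\pi-2}.$$

**Theorem 2.1 (Exact Exponent).** *For every $\delta>0$ there is $\eta>0$ such that, whenever $1\le k\le N$ and $1/(\eta\sqrt{Nk})\le\epsilon\le\eta$,*
$$e^{-(\kappa(\epsilon\sqrt k)+\delta)Nk\epsilon^2}\le\Pr(D>\epsilon)\le e^{-(\kappa(\epsilon\sqrt k)-\delta)Nk\epsilon^2}.$$

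For a full orthogonal matrix this gives three regimes.

**Corollary 2.2 (Haar Matrices).** *If $k=N\to\infty$, then*
$$-\frac{\log\Pr(D>\epsilon)}{N^2\epsilon^2}\longrightarrow\begin{cases}2&\text{if }N^{-1}\ll\epsilon\ll N^{-1/2},\\ \kappa(s)&\text{if }\epsilon\sqrt N\to s\in(0,\infty),\\ 2\pi/(\pi-2)&\text{if }N^{-1/2}\ll\epsilon\ll1.\end{cases}$$
*The same limits hold for the probability that the proportion of negative entries exceeds $\frac12+\epsilon$.*

The next inequality has no restriction on $\epsilon$. It has the form of Kiefer's bound for multivariate samples [14].

**Theorem 2.3 (Best Uniform Exponent).** *For every $\delta>0$ there is $C_\delta<\infty$ such that, for all $1\le k\le N$ and $\epsilon>0$,*
$$\Pr(D>\epsilon)\le C_\delta\,e^{-(2-\delta)Nk\epsilon^2}.\tag{2.2}$$
*For no choice of $k=k(N)$ does a bound $Ce^{-cNk\epsilon^2}$ with constants $C<\infty$ and $c>2$ hold for all $N$ and $\epsilon$.*

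Unlike the constants in [19], $\eta$ and $C_\delta$ are not explicit. We also do not determine the exact rate at a fixed $\epsilon$.

Both theorems rest on a result about the sums $S_h=\sum_{i,j}h(W_{ij})$. Call a sequence of triples $(N,k,\epsilon)$ *moderate with limit $s\in[0,\infty]$* if
$$\epsilon\to0,\qquad n\epsilon^2\to\infty,\qquad\epsilon\sqrt k\to s.$$
Along such a sequence $N\epsilon\ge\sqrt n\,\epsilon\to\infty$. Let $Z$ be a standard Gaussian variable, with density $\phi$, and put
$$\beta(h)=\mathbb E[Zh(Z)],\qquad\sigma^2(h)=\operatorname{Var}h(Z)-\beta(h)^2-\tfrac12\big(\mathbb E[(Z^2-1)h(Z)]\big)^2.$$
Thus $\sigma(h)$ is the distance in $L^2(\phi)$ from $h$ to the polynomials of degree at most two.

**Theorem 2.4 (Linear Statistics).** *Let $h$ be bounded and measurable with $\mathbb Eh(Z)=0$. Along every moderate sequence with limit $s$, and for every $t\in\mathbb R$,*
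$$\frac1{n\epsilon^2}\log\mathbb Ee^{t\epsilon S_h}\longrightarrow\Lambda_h(t):=K_s(\beta(h)t)+\tfrac12\sigma^2(h)t^2.\tag{2.3}$$
*Consequently $S_h/(n\epsilon)$ satisfies a large deviation principle with speed $n\epsilon^2$ and rate function $\Lambda_h^*(v)=\sup_t\{tv-\Lambda_h(t)\}$.*

All four statements are proved in Section 5.

## 3 Proof Sketch

The empirical second moment of the entries of $W$ is exactly $1$. Their empirical mean is
$$\frac{S_{\mathrm{id}}}n=\frac M{\sqrt k},\qquad M=\Big\langle\frac{\mathbf 1_N}{\sqrt N},\,U\frac{\mathbf 1_k}{\sqrt k}\Big\rangle,\tag{3.1}$$
where $\mathrm{id}(w)=w$ and $M$ has the law of one coordinate of a uniform point on $S^{N-1}$. The mean has variance $1/n$, just as for independent Gaussians, but its absolute value never exceeds $k^{-1/2}$. It can therefore contribute fully to a deviation $\epsilon\ll k^{-1/2}$, and only negligibly to a deviation $\epsilon\gg k^{-1/2}$. For $0<s<\infty$, Legendre duality turns (2.1) into
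$$\kappa(s)=\min_{0\le m<1}\left\{-\frac{\log(1-m^2)}{2s^2}+\frac{2\pi}{\pi-2}\Big(1-\frac m{s\sqrt{2\pi}}\Big)^2\right\}.$$
The two terms are the cost of $|M|\approx m$ and the cost of the rest of the deviation.

The main task is to show that the rest is Gaussian and independent of $M$ at this exponential scale. The normalization of a Gaussian vector used in [19] has a matrix analogue (Lemma 4.6), but its error is far too large for this purpose when $k$ is comparable to $N$.

We instead integrate by parts under an exponentially tilted law. This is the loop equation method of random matrix theory [6, 12], applied with the infinitesimal rotations that Meckes used in Stein's method [17]. It produces a term $\operatorname{tr}(A^TUB^TU)$, where $A$ and $B$ are entrywise functions of $W$. This term is controlled in Lemma 4.2, which needs a bound on the operator norm of $B$ at only one of the two points being compared. It therefore suffices to bound that norm for a typical matrix.

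Below, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ on matrices are the Hilbert–Schmidt norm and inner product. Every proof concerns $N\to\infty$, so we assume $N\ge5$. We take $U$ to be the first $k$ columns of a Haar matrix in $SO(N)$. This has the correct law for $k<N$. For $k=N$, swapping two rows exchanges the components of $O(N)$ and changes neither $\widehat F$ nor any $S_h$.

We use the elementary bound $\mathbb EW_{11}^{2j}\le\mathbb EZ^{2j}$ and three published results.

**Theorem (Diaconis–Freedman [8]).** *There is an absolute constant $C$ such that, for bounded measurable $h$,*
$$|\mathbb Eh(W_{11})-\mathbb Eh(Z)|\le C\|h\|_\infty/N.\tag{3.2}$$

**Theorem (Gromov–Milman [9]; see [18, Chapter 5]).** *There is an absolute constant $c_0>0$ such that, if $F$ is $1$-Lipschitz for $\|\cdot\|$, then for $t\ge0$,*
$$\Pr(|F(W)-\mathbb EF(W)|\ge t)\le2e^{-c_0t^2}.\tag{3.3}$$

**Theorem (Barthe–Cordero-Erausquin–Ledoux–Maurey [3]; Carlen–Lieb–Loss [5]).** *Let $W_j$ denote the columns of $W$. For nonnegative measurable functions $F_j$ and $f_i$, respectively,*
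$$\mathbb E\prod_{j=1}^kF_j(W_j)\le\prod_{j=1}^k\big(\mathbb EF_j(W_1)^2\big)^{1/2},\qquad\mathbb E\prod_{i=1}^Nf_i(W_{i1})\le\prod_{i=1}^N\big(\mathbb Ef_i(W_{11})^2\big)^{1/2}.\tag{3.4}$$

Applying the two inequalities in succession gives
$$\mathbb Ee^{S_h}\le\big(\mathbb Ee^{4h(W_{11})}\big)^{n/4}.\tag{3.5}$$
We apply (3.5) only to error terms, where the factor $4$ is harmless.

## 4 Lemmas

For $i<i'$, let $R_{ii'}=\sum_j(W_{i'j}\partial_{ij}-W_{ij}\partial_{i'j})$ be the vector field that rotates rows $i$ and $i'$. Put $\mathcal L=N^{-1}\sum_{i<i'}R_{ii'}^2$. For $N\times k$ matrices $A,B$ define
$$\Gamma(A,B)=\langle A,B\rangle-\operatorname{tr}(A^TUB^TU).$$
Since $\|U\|_{\rm op}=1$, we have $|\Gamma(A,B)|\le2\|A\|\|B\|$.

**Lemma 4.1 (Integration by Parts).** *For smooth functions $F,G$ of $W$,*
$$-\mathbb E[e^F\mathcal LG]=\mathbb E[e^F\,\Gamma(\nabla F,\nabla G)].\tag{4.1}$$
*For smooth $g:\mathbb R\to\mathbb R$,*
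$$\mathcal L\,g(W_{ij})=\Big(1-\frac{W_{ij}^2}N\Big)g''(W_{ij})-\Big(1-\frac1N\Big)W_{ij}\,g'(W_{ij}).\tag{4.2}$$

*Proof.* Each $R_{ii'}$ generates a flow preserving the law of $W$. So the left side of (4.1) equals $\mathbb E[e^FN^{-1}\sum_{i<i'}R_{ii'}F\,R_{ii'}G]$. With $A=\nabla F$ and $B=\nabla G$, we have $R_{ii'}F=(AW^T-WA^T)_{ii'}$. Using $W^TW=NI_k$,
$$\frac1N\sum_{i<i'}R_{ii'}F\,R_{ii'}G=\frac1{2N}\langle AW^T-WA^T,\,BW^T-WB^T\rangle=\Gamma(A,B).$$
For (4.2), the rotation of row $i$ with row $i'$ contributes $N^{-1}[W_{i'j}^2g''(W_{ij})-W_{ij}g'(W_{ij})]$. Sum over $i'\ne i$. ∎

The next lemma is the central estimate. We write $a(W)$ for the matrix with entries $a(W_{ij})$.

**Lemma 4.2 (Concentration of $\Gamma$).** *Let $a$ be bounded and Lipschitz, and let $b\in C_c^\infty(\mathbb R)$ satisfy $\mathbb Eb(Z)=0$. Put*
$$Q_{a,b}=\frac1n\Gamma(a(W),b(W)),\qquad q_{a,b}=\mathbb E[a(Z)b(Z)]-\mathbb E[Za(Z)]\,\mathbb E[Zb(Z)].$$
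*There are a constant $C$ and numbers $\theta_N\to0$, depending on $a,b$ but not on $k$, such that for all $t\ge0$,*
$$\Pr\big(|Q_{a,b}-q_{a,b}|>\theta_N+Ct/\sqrt n\big)\le4e^{-t^2}.$$

*Proof.* We drop the subscripts and let constants depend on $a$ and $b$.

*Step 1: the mean.* Let $U_j$ be the columns of $U$, and put $\xi_{jl}=\langle a(W_j),U_l\rangle\langle b(W_l),U_j\rangle$. The trace in $\Gamma$ is $\sum_{j,l}\xi_{jl}$, so
$$\mathbb EQ=\mathbb E[a(W_{11})b(W_{11})]-\frac1N\mathbb E\xi_{11}-\frac{k-1}N\mathbb E\xi_{12}.\tag{4.3}$$
Let $u,v$ be the first two columns of the Haar matrix, and put $x=\sqrt Nu$ and $y=\sqrt Nv$. Write $[\psi(x,y)]=N^{-1}\sum_i\psi(x_i,y_i)$.

If $\psi$ is continuous with polynomial growth, then $[\psi(x,y)]\to\mathbb E\psi(Z,Z')$ in $L^2$, where $Z'$ is an independent copy of $Z$. To see this, expand the square and use exchangeability of the rows. The vector $(x_1,y_1,x_2,y_2)$ converges in law to a standard Gaussian vector by the Gram–Schmidt construction, and each of its moments is bounded in $N$. In particular,
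$$\frac1N\mathbb E\xi_{11}=\mathbb E\big([xa(x)]\,[xb(x)]\big)\longrightarrow\mathbb E[Za(Z)]\,\mathbb E[Zb(Z)].$$

Given $u$, the vector $v$ is uniform on the unit sphere of $u^\perp$. On that sphere, $v\mapsto\langle a(x),v\rangle$ is an eigenfunction of the Laplacian with eigenvalue $-(N-2)$. The Euclidean gradient of $v\mapsto\langle b(\sqrt Nv),u\rangle$ is $(x_ib'(y_i))_i$, and the tangent space at $v$ is $\{u,v\}^\perp$. Integration by parts gives
$$\mathbb E\xi_{12}=\frac N{N-2}\,\mathbb E\Big([xa(x)b'(y)]-[xa(x)]\,[x^2b'(y)]-[ya(x)]\,[xyb'(y)]\Big).$$
The first two terms have the same limit, and the third tends to zero. Thus $\mathbb E\xi_{12}\to0$. By (4.3), $\mathbb EQ\to q$ uniformly in $k\le N$.

*Step 2: a typical operator norm.* For unit vectors $z\in\mathbb R^N$ and $z'\in\mathbb R^k$, the function $W\mapsto\langle z,b(W)z'\rangle$ is $\|b'\|_\infty$-Lipschitz. Its mean has absolute value at most $\sqrt n\,|\mathbb Eb(W_{11})|\le C$, by (3.2) and $\mathbb Eb(Z)=0$.

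Apply (3.3) on a product of $\frac14$-nets of the two unit spheres, which can be taken to have at most $9^{2N}$ elements. It follows that, for a suitable $C_1$, the set
$$\mathcal G=\{W:\|b(W)\|_{\rm op}\le C_1\sqrt N\}$$
has probability at least $3/4$.

*Step 3: comparison with a typical point.* Let $W=\sqrt NU$ be arbitrary and let $W'=\sqrt NU'\in\mathcal G$. We claim that
$$|Q(W)-Q(W')|\le C\|W-W'\|/\sqrt n.\tag{4.4}$$
In $\Gamma(a(W),b(W))$, first replace $a(W)$ and $b(W)$ by $a(W')$ and $b(W')$. By the bilinear bound on $\Gamma$, this changes the value by at most $C\sqrt n\|W-W'\|$. Then replace the two factors $U$ by $U'$, one at a time. Each replacement changes the trace by at most
$$\|a(W')\|\,\|b(W')\|_{\rm op}\,\|U-U'\|\le C\sqrt n\,\|W-W'\|.$$
This proves (4.4).

Let $\mu$ be a median of $Q$. The sets $\mathcal G_\pm=\mathcal G\cap\{\pm(Q-\mu)\le0\}$ each have probability at least $1/4$. The distance $d_\pm$ from $W$ to $\mathcal G_\pm$ is $1$-Lipschitz and vanishes with probability at least $1/4$, so (3.3) forces $\mathbb Ed_\pm\le C$. By (4.4), $\pm(Q-\mu)\le Cd_\pm/\sqrt n$. A second use of (3.3) yields
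$$\Pr\big(|Q-\mu|>C(1+t)/\sqrt n\big)\le4e^{-t^2}.$$
Integrating gives $|\mathbb EQ-\mu|\le C/\sqrt n$, and Step 1 completes the proof. ∎

We can now separate a smooth statistic from the mean.

**Lemma 4.3 (Decoupling).** *Let $f\in C_c^\infty(\mathbb R)$ satisfy $\mathbb Ef(Z)=\mathbb E[Zf(Z)]=0$, and fix $\beta\in\mathbb R$. If $\lambda\to0$ and $N|\lambda|\to\infty$, then, uniformly in $k$,*
$$\log\mathbb Ee^{\lambda(S_f+\beta S_{\rm id})}=\log\mathbb Ee^{\lambda\beta S_{\rm id}}+n\lambda^2\big(\tfrac12\sigma^2(f)+o(1)\big).$$

*Proof.* Put $b(w)=\phi(w)^{-1}\int_w^\infty f\phi$. Then $b\in C_c^\infty$ and $f=wb-b'$. Gaussian integration by parts gives $\mathbb E[\psi(Z)f(Z)]=\mathbb E[\psi'(Z)b(Z)]$ for smooth $\psi$. Taking $\psi=w$, $\psi=f$, and $\psi=w^2-1$ gives
$$\mathbb Eb(Z)=0,\qquad\mathbb E[f'(Z)b(Z)]=\mathbb Ef(Z)^2,\qquad2\,\mathbb E[Zb(Z)]=\mathbb E[(Z^2-1)f(Z)].$$
Also $\mathbb E[Zf'(Z)]=\mathbb E[(Z^2-1)f(Z)]$. Hence
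$$q_{1,b}=0,\qquad q_{f',b}=\sigma^2(f).\tag{4.5}$$

Let $g'=b$. The function $wb-w^2b'$ is bounded, so (4.2) gives $S_f=-\mathcal LS_g+O(k)$ uniformly in $W$. For $r\in[0,1]$ put $H_r=\lambda(rS_f+\beta S_{\rm id})$. Let $\mathbb E_r$ denote expectation under the density $e^{H_r}/\mathbb Ee^{H_r}$. By (4.1),
$$\frac d{dr}\log\mathbb Ee^{H_r}=\lambda\,\mathbb E_rS_f=n\lambda^2\,\mathbb E_r\big[rQ_{f',b}+\beta Q_{1,b}\big]+O(k|\lambda|).\tag{4.6}$$
The error is $o(n\lambda^2)$ because $N|\lambda|\to\infty$.

Since $|S_f|\le n\|f\|_\infty$ and $|S_{\rm id}|\le n$, the tilted density is at most $e^{Cn|\lambda|}=e^{o(n)}$. By Lemma 4.2, any fixed deviation of $Q_{f',b}$ or $Q_{1,b}$ from its limit has untilted probability exponentially small in $n$. Its tilted probability therefore tends to zero, uniformly in $r$ and $k$.

Both variables are bounded, so by (4.5) the expectation on the right of (4.6) equals $r\sigma^2(f)+o(1)$. Integrate over $r$. ∎

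The contribution of the mean is a one-dimensional computation. It amounts to classical bounds for ratios of Bessel functions [1], and we include a proof.

**Lemma 4.4 (The Mean).** *For $M$ as in (3.1) and all $z\in\mathbb R$,*
$$NK_1(z/N)\le\log\mathbb Ee^{zM}\le\frac N{N-1}\,NK_1(z/N).$$

*Proof.* By symmetry take $z>0$, and put $m(z)=\frac d{dz}\log\mathbb Ee^{zM}$. The density of $M$ is proportional to $(1-w^2)^{(N-3)/2}$. Integration by parts gives $z\,\mathbb E[(1-M^2)e^{zM}]=(N-1)\,\mathbb E[Me^{zM}]$, that is,
$$m'=1-m^2-(N-1)m/z.$$
For $y>0$, the number $K_1'(y)$ is the positive root $\mu$ of $1-\mu^2-\mu/y=0$, and $K_1'(y)/y$ is decreasing. Since $m'\ge0$, we obtain
$$m(z)\le K_1'\Big(\frac z{N-1}\Big)\le\frac N{N-1}K_1'\Big(\frac zN\Big).$$

For the other direction, $\mu(z)=K_1'(z/N)$ satisfies $\mu'\le\mu/z=1-\mu^2-(N-1)\mu/z$. Hence $z^{N-1}e^{\int_0^z(m+\mu)}(m-\mu)$ is nondecreasing. It vanishes at $0$, so $m\ge\mu$. Integrate the two bounds on $m$. ∎

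The supremum defining $D$ can be reduced to finitely many points by dyadic chaining.

**Lemma 4.5 (Finite Grid).** *For every $\delta>0$ there is a finite set $\mathcal X\subset\mathbb R$ such that, eventually along any moderate sequence,*
$$\Pr\Big(D>\max_{x\in\mathcal X}|\widehat F(x)-\Phi(x)|+4\delta\epsilon\Big)\le e^{-6n\epsilon^2}.$$

*Proof.* For an interval $I$, put $p=\Pr(W_{11}\in I)$ and $\Delta(I)=n^{-1}S_{\mathbb 1_I}-p$. By (3.5),
$$\log\mathbb Ee^{zn\Delta(I)/4}\le\frac{np}4(e^z-1-z)\qquad(z\in\mathbb R).$$
The usual Bernstein estimate follows:
$$\Pr\Big(|\Delta(I)|>\sqrt{\frac{8pt}n}+\frac{4t}{3n}\Big)\le2e^{-t}.\tag{4.7}$$

At level $l$, partition $\mathbb R$ into $2^l$ intervals of equal Gaussian measure. Choose $L\ge1$ with $4\sum_{l>L}\sqrt{(6+l)2^{-l}}\le\delta$, and let $\mathcal X$ be the set of finite endpoints at level $L$. Let $l_*$ be the least integer with $2^{-l_*}\le\delta\epsilon$. By (3.2) and $N\epsilon\to\infty$, eventually every interval of level $l\le l_*$ has $p\le2^{1-l}$.

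Use (4.7) with $t=(6+l)n\epsilon^2$. Outside an event of probability at most $\sum_{l\ge1}2^{l+1}e^{-(6+l)n\epsilon^2}\le e^{-6n\epsilon^2}$, all intervals of levels $L<l\le l_*$ satisfy
$$|\Delta(I)|\le4\epsilon\sqrt{(6+l)2^{-l}}+2(6+l)\epsilon^2.$$
The sum of these bounds over $l$ is at most $\delta\epsilon+O(\epsilon^2\log^2(1/\epsilon))\le2\delta\epsilon$.

Every finite endpoint at level $l_*$ is reached from a point of $\mathcal X\cup\{-\infty\}$ by adding at most one interval of each of these levels. Replacing the CDF of $W_{11}$ by $\Phi$ at the two ends costs $O(1/N)\le\delta\epsilon$. Monotonicity extends the bound to all real $x$ at a further cost of $\delta\epsilon$. ∎

The remaining two lemmas are needed only for the deviations of constant size in Theorem 2.3. The first is the matrix form of Gaussian normalization.

**Lemma 4.6 (Gaussian Comparison).** *If $h$ is Lipschitz, then*
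$$\frac1n\log\mathbb Ee^{S_h}\le\log\mathbb Ee^{h(Z)}+\operatorname{Lip}(h)\sqrt{\frac{k+1}N}.$$

*Proof.* Let $G$ be an $N\times k$ standard Gaussian matrix and let $T=(G^TG/N)^{1/2}$. By rotation invariance, $G=WT$ with $W/\sqrt N$ uniform and independent of $T$. We have
$$\Big|\sum_{i,j}h(G_{ij})-S_h\Big|\le\operatorname{Lip}(h)\sqrt{nN}\,\|T-I\|\le\operatorname{Lip}(h)\sqrt{nN}\,\|T^2-I\|.$$
Also $\mathbb E\|T^2-I\|^2=k(k+1)/N$. Apply Jensen's inequality to $\exp\sum h(G_{ij})$, conditionally on $W$. ∎

The second says that adding a linear term halves the exponent $\lambda^2/8$ in Hoeffding's lemma. This compensates for the factor $2$ lost in the first inequality of (3.4).

**Lemma 4.7.** *For all $x\in\mathbb R$ and $\lambda\ge0$,*
$$\mathbb E\exp\Big(\lambda\big[\mathbb 1_{\{Z\le x\}}-\Phi(x)+Z/\sqrt8\big]\Big)\le e^{\lambda^2/16}.$$

The proof is in Appendix A.

## 5 Proofs of Theorems 2.1, 2.3, and 2.4 and Corollary 2.2

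*Proof of Theorem 2.4.* Assume $t\ne0$, put $\beta=\beta(h)$, and fix $\tau>0$. The function $h-\beta\,\mathrm{id}$ is orthogonal in $L^2(\phi)$ to $1$ and $\mathrm{id}$. A dense subspace has dense intersection with every closed subspace of finite codimension. We may therefore write
$$h=f+\beta\,\mathrm{id}+\rho,$$
with $f$ as in Lemma 4.3, $\mathbb E\rho(Z)=0$, and $\mathbb E\rho(Z)^2\le\tau^2$. In particular $|\sigma(f)-\sigma(h)|\le\tau$.

By (3.1), $S_{\rm id}=N\sqrt k\,M$. Moreover $NK_1(\beta t\epsilon\sqrt k)=n\epsilon^2K_{\epsilon\sqrt k}(\beta t)$. Lemmas 4.3 and 4.4 thus give
$$\frac1{n\epsilon^2}\log\mathbb Ee^{t\epsilon(S_f+\beta S_{\rm id})}\longrightarrow\widetilde\Lambda(t):=K_s(\beta t)+\tfrac12\sigma^2(f)t^2.$$

The remainder $\rho$ is a bounded function plus a linear one, so $\mathbb E\rho(W_{11})=O(1/N)=o(\epsilon)$ by (3.2) and symmetry. Taylor's formula, (3.2), and the Gaussian bounds on the moments of $W_{11}$ give
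$$\mathbb Ee^{4t\epsilon\rho(W_{11})}\le1+8t^2\epsilon^2\tau^2+o(\epsilon^2).$$
By (3.5), $\limsup(n\epsilon^2)^{-1}\log\mathbb Ee^{t\epsilon S_\rho}\le2t^2\tau^2$ for every real $t$.

Let $p,p'>1$ be conjugate exponents. Apply Hölder's inequality to $S_h=(S_f+\beta S_{\rm id})+S_\rho$, and then to $S_f+\beta S_{\rm id}=S_h-S_\rho$. This places every limit point of the left side of (2.3) between
$$p\,\widetilde\Lambda(t/p)-2p't^2\tau^2\qquad\text{and}\qquad p^{-1}\widetilde\Lambda(pt)+2p't^2\tau^2.$$
Let $\tau\to0$ and then $p\to1$ to obtain (2.3). Since $\Lambda_h$ is finite and differentiable everywhere, the Gärtner–Ellis theorem [7, Theorem 2.3.6] gives the large deviation principle. ∎

*Proof of Theorem 2.1 and Corollary 2.2.* The interval $[0,\infty]$ is compact and $\kappa$ is continuous. So it suffices to prove that, along each moderate sequence with limit $s$,
$$\frac1{n\epsilon^2}\log\Pr(D>\epsilon)\longrightarrow-\kappa(s).\tag{5.1}$$

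Let $h_x=\mathbb 1_{(-\infty,x]}-\Phi(x)$, so that $\widehat F(x)-\Phi(x)=S_{h_x}/n$. Then
$$\beta(h_x)=-\phi(x),\qquad\sigma^2(h_x)=\Phi(x)(1-\Phi(x))-\Big(1+\frac{x^2}2\Big)\phi(x)^2.$$
Differentiation gives
$$\frac d{dx}\sigma^2(h_x)=\phi(x)\big[1-2\Phi(x)+(x+x^3)\phi(x)\big]=-\phi(x)\int_0^x(1-y^2)^2\phi(y)\,dy.$$
Thus $|\beta(h_x)|$ and $\sigma^2(h_x)$ are both largest at $x=0$, where they equal $1/\sqrt{2\pi}$ and $(\pi-2)/(4\pi)$. It follows that $\Lambda_{h_x}\le\Lambda_{h_0}$ for every $x$, and that $\Lambda_{h_0}^*(1)=\kappa(s)$. The function $\Lambda_{h_0}^*$ is finite, even, and convex, so it is continuous and nondecreasing on $[0,\infty)$.

Theorem 2.4 now gives
$$\frac1{n\epsilon^2}\log\Pr\big(\widehat F(0)>\tfrac12+\epsilon\big)\longrightarrow-\kappa(s).\tag{5.2}$$
This event implies $D>\epsilon$, which proves the lower bound in (5.1).

For the upper bound, fix $\delta\in(0,1/4)$. Lemma 4.5, Theorem 2.4, and a union bound over $\mathcal X$ give
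$$\limsup\frac1{n\epsilon^2}\log\Pr(D>\epsilon)\le-\min\{6,\ \Lambda_{h_0}^*(1-4\delta)\}.$$
Let $\delta\to0$ and use $\kappa(s)\le2\pi/(\pi-2)<6$. This proves (5.1). The corollary is the case $k=N$ of (5.1) and (5.2). ∎

*Proof of Theorem 2.3.* For any $k=k(N)$, the choice $\epsilon=N^{-1/4}k^{-1/2}$ is moderate with limit $0$. Then (5.1) rules out every exponent $c>2$.

Suppose that (2.2) fails for some $\delta\in(0,2)$. Then there is a sequence of triples along which
$$e^{(2-\delta)n\epsilon^2}\Pr(D>\epsilon)\to\infty.\tag{5.3}$$
Necessarily $n\epsilon^2\to\infty$, eventually $\epsilon\le1$, and $N\to\infty$. Pass to a subsequence on which $\epsilon\to\epsilon_0$ and $k$ is either constant or tends to infinity. If $\epsilon_0=0$, then (5.3) contradicts Theorem 2.1, because $\kappa\ge2$. So assume $\epsilon_0>0$.

Fix an integer $J>3/\epsilon_0$, and put $x_j=\Phi^{-1}(j/J)$ and $v=\epsilon_0-3/J$. The uniform law of $U$ is invariant under $U\mapsto-U$. Together with monotonicity, this gives eventually
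$$\Pr(D>\epsilon)\le2\sum_{j=1}^{J-2}\Pr(E_j),\qquad E_j=\{\widehat F(x_j)-\Phi(x_{j+1})\ge v\}.$$
Fix $j$, and choose a Lipschitz function $\chi$ with $\mathbb 1_{(-\infty,x_j]}\le\chi\le\mathbb 1_{(-\infty,x_{j+1}]}$. We claim that there is a function $h$ such that, for every fixed $\lambda\ge0$,
$$S_h\ge n(v-o(1))\ \text{ on }E_j,\qquad\log\mathbb Ee^{\lambda S_h}\le n\big(\lambda^2/8+o(1)\big).\tag{5.4}$$

If $k$ is constant, take $h=\chi-\Phi(x_{j+1})$ and apply Lemma 4.6 and Hoeffding's lemma.

If $k\to\infty$, take $h=\chi-\Phi(x_{j+1})+\mathrm{id}/\sqrt8$. The first part of (5.4) holds because $|S_{\rm id}|\le n/\sqrt k$. For the second part, use the first inequality in (3.4), then Lemma 4.6 for a single column, and then Lemma 4.7:
$$\log\mathbb Ee^{\lambda S_h}\le\frac k2\log\mathbb E\exp\Big(2\lambda\sum_ih(W_{i1})\Big)\le\frac{Nk}2\Big(\frac{(2\lambda)^2}{16}+o(1)\Big).$$

Markov's inequality with $\lambda=4v$ now gives $\Pr(E_j)\le e^{-(2v^2-o(1))n}$. Letting $J\to\infty$ yields $\limsup n^{-1}\log\Pr(D>\epsilon)\le-2\epsilon_0^2$, which contradicts (5.3). ∎

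## Appendix A: Proof of Lemma 4.7

### A.1 Reduction to the Gaussian log-odds

Assume $\lambda>0$, and put $p=\Phi(x)$ and $t=\lambda/\sqrt8$. Completing the square shows that the expectation in the lemma equals
$$e^{\lambda^2/16}\,e^{-\lambda p}\big(1+(e^\lambda-1)\Phi(x-t)\big).$$
We must therefore show that $\Phi(x-t)\le r$, where $r=(e^{\lambda p}-1)/(e^\lambda-1)$.

Let $\ell=\log\frac\Phi{1-\Phi}$ and $\omega(u)=\log\frac{\sinh u}u$. Direct computation gives
$$\log\frac r{1-r}=\ell(x)-\frac\lambda2-\omega\Big(\frac{\lambda(1-p)}2\Big)+\omega\Big(\frac{\lambda p}2\Big).$$
Since $0\le\omega'(u)\le u/3$ for $u>0$, the right side is at least $\ell(x)-\lambda/2-\lambda^2(1-2p)_+/24$. So it suffices to prove
$$\int_{x-t}^x\ell'(y)\,dy\ge\sqrt2\,t+\tfrac13(1-2p)_+\,t^2.\tag{A.1}$$

### A.2 Proof of (A.1)

We have $\ell'=\phi/(\Phi(1-\Phi))$ and $4\Phi(y)(1-\Phi(y))=\Pr(\max\{|Z|,|Z'|\}>|y|)$. Evaluating this probability in polar coordinates gives
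$$\frac1{\ell'(y)}=\sqrt{\frac2\pi}\int_0^{\pi/4}e^{-\frac12y^2\tan^2\theta}\,d\theta.$$
Hence $\ell'$ is even, increases with $|y|$, and is at least $\sqrt{8/\pi}>\sqrt2$. This proves (A.1) for $x\ge0$.

For $x=-a<0$, we have $1-2p=2\Phi(a)-1$. Then (A.1) follows by integrating over $[a,a+t]$ the inequality
$$\ell'(y)\ge\sqrt2+\tfrac23(2\Phi(a)-1)(y-a),\qquad y\ge a.\tag{A.2}$$
Because $2\Phi(a)-1\le\min\{1,4a/5\}$ and $a(y-a)\le y^2/4$, the right side of (A.2) is at most
$$B(y)=\sqrt2+\min\{2y^2/15,\ 2y/3\}.$$
Both $\ell'$ and $B$ are increasing on $[0,\infty)$, and
$$\ell'(0)>1.59>B(1),\qquad\ell'(1)>1.81>B(3/2),\qquad\ell'(3/2)>2.07>B(2).$$
Thus $\ell'\ge B$ on $[0,2]$. For $y\ge2$, the Mills ratio bound gives $\ell'(y)\ge\phi(y)/(1-\Phi(y))\ge y$. On $[2,5]$ we have $y\ge\sqrt2+2y^2/15$, by convexity and the values at the endpoints. For $y\ge5$ we have $y\ge\sqrt2+2y/3$. This proves (A.2) and the lemma. ∎

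## References

[1] D. E. Amos, Computation of modified Bessel functions and their ratios. *Math. Comp.* 28 (1974).

[2] M. A. Arcones, On the Bahadur slope of the Lilliefors and the Cramér–von Mises tests of normality. arXiv:math/0612708 (2006).

[3] F. Barthe, D. Cordero-Erausquin, M. Ledoux, and B. Maurey, Correlation and Brascamp–Lieb inequalities for Markov semigroups. *Int. Math. Res. Not.* (2011).

[4] G. Ben Arous, A. Dembo, and A. Guionnet, Aging of spherical spin glasses. *Probab. Theory Related Fields* 120 (2001).

[5] E. A. Carlen, E. H. Lieb, and M. Loss, A sharp analog of Young's inequality on $S^N$ and related entropy inequalities. *J. Geom. Anal.* 14 (2004).

[6] B. Collins, A. Guionnet, and E. Maurel-Segala, Asymptotics of unitary and orthogonal matrix integrals. *Adv. Math.* 222 (2009).

[7] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

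[8] P. Diaconis and D. Freedman, A dozen de Finetti-style results in search of a theory. *Ann. Inst. H. Poincaré Probab. Statist.* 23 (1987).

[9] M. Gromov and V. D. Milman, A topological application of the isoperimetric inequality. *Amer. J. Math.* 105 (1983).

[10] T. Jiang, How many entries of a typical orthogonal matrix can be approximated by independent normals? *Ann. Probab.* 34 (2006).

[11] T. Jiang and Y. Ma, Distances between random orthogonal matrices and independent normals. *Trans. Amer. Math. Soc.* 372 (2019).

[12] K. Johansson, On fluctuations of eigenvalues of random Hermitian matrices. *Duke Math. J.* 91 (1998).

[13] M. Kac, J. Kiefer, and J. Wolfowitz, On tests of normality and other tests of goodness of fit based on distance methods. *Ann. Math. Statist.* 26 (1955).

[14] J. Kiefer, On large deviations of the empiric d.f. of vector chance variables and a law of the iterated logarithm. *Pacific J. Math.* 11 (1961).

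[15] S. S. Kim and K. Ramanan, Large deviation principles induced by the Stiefel manifold, and random multidimensional projections. *Electron. J. Probab.* 28 (2023).

[16] P. Massart, The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18 (1990).

[17] E. Meckes, Linear functions on the classical matrix groups. *Trans. Amer. Math. Soc.* 360 (2008).

[18] E. Meckes, *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

[19] J. Samani, An exponential concentration inequality for the components of a uniform random vector on the sphere. arXiv:2508.06748 (2025).

[20] Yu. N. Tyurin, On the limit distribution of Kolmogorov–Smirnov statistics for a composite hypothesis. *Math. USSR-Izv.* 25 (1985), 619–646.
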